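\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tod}{\xrightarrow{d}}

\title{A Short Proof of the Oracle Properties of the\\
Sparse Multivariate Method of Simulated Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

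\begin{abstract}
\noindent This paper gives a short proof of the oracle theorem of \citet{bps}
for the SCAD--penalised multivariate method of simulated quantiles
(Sparse--MMSQ). The criterion is minimised over a ball whose radius lies between
$n^{-1/2}$ and the tuning parameter, and the minimiser is compared with two
explicit points. The first comparison gives the exact zeros. The second gives the
rate, the limit law and local minimality together. No preliminary rate theorem,
first order condition or expansion of the penalty is needed, and the data need
have no moments. The asymptotic normality of the unpenalised estimator follows
from the second comparison. The regularity that the original proof tacitly
requires of the simulated statistics is replaced by a weaker, explicit condition,
which we verify for the Elliptical Stable distribution with index in $(1,2)$.
\end{abstract}

\section{Introduction}

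Parametric inference is difficult when a model has neither a tractable likelihood
nor finite moments. If the model can be simulated, its parameters can still be
estimated by matching functions of observed and simulated quantiles, as proposed
by \citet{dv}. \citet{bps}, henceforth BPS, carry this method over to random
vectors by means of the projectional quantiles of \citet{km}. They also penalise
the off--diagonal entries of the scale matrix with the smoothly clipped absolute
deviation (SCAD) function of \citet{fl}; see \citet{sbp} for an application to
portfolio choice. Their main result, Theorems 14 and 15 of BPS, is that the
penalised criterion has a $\sqrt n$--consistent local minimiser which finds the
zero entries exactly and estimates the other parameters as well as if the zeros
were known.

Results of this kind are usually proved in one of two ways. The first, due to
\citet{fl} and followed by BPS, has three stages. An expansion of the loss and
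the penalty gives the rate, the rate and the signs of the partial derivatives
give the zeros, and an expansion of the first order condition gives the limit
law. The second way studies the estimator that knows the zeros and then checks
gradient or subgradient conditions at that point, as in \citet{kco} and
\citet{fxz}. It relies on a smooth or convex loss, whereas a distance between
simulated quantiles is in general neither. Closest to our treatment of the zeros
is Theorem 2 of \citet{ky}, which compares an estimator with its truncation under
a H\"older condition on the loss. That theorem takes the rate as an input. The
rate is obtained there from a large deviation inequality, and the limit law from
weak convergence of random fields.

In this paper we show that the stage devoted to the rate can be dropped. Let
$\lambda_n$ be the tuning parameter, and minimise over a ball about the true
value whose radius is much larger than $n^{-1/2}$ and much smaller than
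$\lambda_n$. On this ball the penalty is \emph{exactly} a constant plus a
multiple of the $\ell_1$--norm of the null coordinates, and that multiple exceeds
the Lipschitz constant of the loss. So the minimiser has the right zeros before
anything is known about its rate, and the penalty plays no further part. One
application of Pythagoras' theorem then places the minimiser within
$o_p(n^{-1/2})$ of an explicit linear statistic, which proves all the remaining
claims.

The simplification lies in this arrangement, and the individual devices are
classical. The first comparison is exact penalisation
\citep[Proposition 2.4.3]{clarke}. The second comes from
\citet[Theorem 3.3]{pp}, who use it after a separate proof of the rate; we write
its remainder in the manner of \citet{andrews}. The limit law of the sample
quantiles is obtained by the textbook inversion of the empirical distribution
function \citep[Section 2.3.3]{serfling}, in place of the Bahadur representation
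used by BPS. None of these results is invoked in the proof, whose probabilistic
inputs are the central limit theorem, Chebyshev's inequality, Slutsky's lemma and
the delta method.

Section \ref{sec:mmsq} sets out the method and its asymptotic theory, and Section
\ref{sec:sparse} states the oracle theorem. Section \ref{sec:ex}, on which the
theorems do not depend, examines the condition placed on the simulation. Section
\ref{sec:concl} sums up. The whole proof is in Appendix \ref{app:main}, and the
examples are verified in Appendix \ref{app:ex}.

\section{Multivariate method of simulated quantiles}\label{sec:mmsq}

We first fix the notation and then give the limit theory without a penalty.

\subsection{Directional quantiles}

\begin{definition}
Let $Y$ be a random vector in $\R^m$, $u$ a unit vector and $\tau\in(0,1)$. A
$\tau u$ projectional quantile of $Y$ is a number $q$ such that
$\PP(u'Y<q)\le\tau\le\PP(u'Y\le q)$. Sample quantiles are defined in the same way
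from the empirical distribution.
\end{definition}

\noindent When $u'Y$ has a mean, and in particular for a sample, these numbers
are the minimisers of the check loss used by BPS.

\subsection{The method of simulated quantiles}

The law of $Y$ is indexed by $\vt\in\Theta\subset\R^k$, and we observe $n$
independent copies of $Y$ under $\vt_0$. Fix pairs $(\tau_j,u_j)$,
$j=1,\dots,J$, in which levels and directions may be repeated. Let
$q(\vt)\in\R^J$ collect the corresponding quantiles under $\vt$, and let $\hat q$
be its sample version. There are $R$ simulation runs, independent of each other
and of the data. For each $\vt$, run $r$ yields $n$ independent draws from the
model, with sample quantiles $\tilde q^{\,r}(\vt)$. Given $\Phi:\R^J\to\R^b$, put
\[
\Phi_\vt=\Phi(q(\vt)),\qquad \hat\Phi=\Phi(\hat q),\qquad
\tilde\Phi_\vt=\frac1R\sum_{r=1}^R\Phi(\tilde q^{\,r}(\vt)).
\]
The MMSQ estimator minimises
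\[
\Q(\vt)=(\hat\Phi-\tilde\Phi_\vt)'\,W_\vt\,(\hat\Phi-\tilde\Phi_\vt),
\]
where the symmetric positive definite matrix $W_\vt$ may depend on the data. As
in BPS, $R$ and all dimensions are fixed while $n\to\infty$.

\subsection{Asymptotic theory}

We write $|\cdot|$ for the Euclidean norm, $B(\delta)$ for the closed ball of
radius $\delta$ about $\vt_0$, and ``w.h.p.'' for ``with probability tending to
one''. A statement holds \emph{locally} if it holds uniformly on $B(\delta_n)$
for every non--random sequence $\delta_n\to0$. Minimisers are understood to be
measurable selections, defined arbitrarily when no minimum is attained.

\begin{assumption}\label{as:model}
The point $\vt_0$ is interior to $\Theta$. Under $\vt_0$, the distribution
function $F_j$ of $u_j'Y$ has a derivative $f_j>0$ at $q_j=q_j(\vt_0)$. The map
$\Phi$ is continuously differentiable near $q(\vt_0)$, with Jacobian $\dot\Phi$
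at that point. The map $\vt\mapsto\Phi_\vt$ is differentiable at $\vt_0$, with
Jacobian $G$ of full column rank.
\end{assumption}

\begin{assumption}\label{as:sim}
There is a non--random positive definite matrix $W$ such that, locally,
\begin{enumerate}
\item[(i)] $\tilde\Phi_\vt-\tilde\Phi_{\vt_0}
=G(\vt-\vt_0)+o_p\big(n^{-1/2}+|\vt-\vt_0|\big)$ and $W_\vt=W+o_p(1)$;
\item[(ii)] $\tilde\Phi_\vt$ and $W_\vt$ are Lipschitz in $\vt$, with constants
$O_p(n)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:id}
For each $\delta>0$, w.h.p.\ $\Q(\vt)>\Q(\vt_0)$ for all
$\vt\in\Theta\setminus B(\delta)$.
\end{assumption}

\begin{remark}\label{rem:bps}
These assumptions ask no more than BPS use.

Assumption \ref{as:model} collects their smoothness, density and rank
conditions, without their finite variances. Their first order conditions also
require $\vt_0$ to be interior.

Assumption \ref{as:sim} weakens a condition that BPS leave implicit. Their proofs
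differentiate $\tilde\Phi_\vt$, discard the Taylor remainder and replace the
derivative by $G$. These steps presuppose that
$\partial\tilde\Phi_\vt/\partial\vt'=G+o_p(1)$ locally. In that case the mean
value theorem gives both requirements on $\tilde\Phi_\vt$, with no $n^{-1/2}$ in
(i) and with $O_p(1)$ in (ii). The requirements on $W_\vt$ hold for a consistent
preliminary estimate of $W$, as in their proofs, and for a fixed continuously
differentiable function of $\vt$. Section \ref{sec:ex} derives Assumption
\ref{as:sim} from conditions on the simulator and shows that it cannot simply be
omitted.

Assumption \ref{as:id} is an asymptotic weakening of their Assumption 7, and the
oracle theorem does not use it. Given the other two assumptions, it holds if
$\sup_\Theta|\tilde\Phi_\vt-\Phi_\vt|=o_p(1)$, the eigenvalues of $W_\vt$ are
bounded away from zero, and $\Phi_\vt$ is bounded away from $\Phi_{\vt_0}$
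outside each $B(\delta)$. Indeed, $\Q$ is then w.h.p.\ bounded away from zero
outside $B(\delta)$, while $\Q(\vt_0)=o_p(1)$.
\end{remark}

\noindent The first result contains Theorems 4 and 10 of BPS. Define
\[
\eta_{jl}=\frac{\PP(u_j'Y\le q_j,\ u_l'Y\le q_l)-\tau_j\tau_l}{f_jf_l},
\qquad \Omega=\dot\Phi\,\eta\,\dot\Phi'.
\]

\begin{theorem}\label{th:q}
Under Assumption \ref{as:model}, $\sqrt n(\hat q-q(\vt_0))\tod\N(0,\eta)$ and
$\sqrt n(\hat\Phi-\Phi_{\vt_0})\tod\N(0,\Omega)$. The same limits hold for each
simulation run at $\vt_0$, and
\begin{equation}\label{eq:Z}
Z_n:=\sqrt n(\hat\Phi-\tilde\Phi_{\vt_0})\tod\N\big(0,(1+1/R)\,\Omega\big).
\end{equation}
\end{theorem}
\begin{proof}Given in Appendix \ref{app:main}.\end{proof}

\noindent For a matrix $A$ with $b$ rows and full column rank, put
\[
M_A=(A'WA)^{-1}A'W,\qquad V_A=(1+1/R)\,M_A\Omega M_A'.
\]
The next result contains Theorem 11 and Corollary 12 of BPS.

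\begin{theorem}\label{th:mmsq}
Under Assumptions \ref{as:model}, \ref{as:sim}(i) and \ref{as:id}, any estimator
$\hat\vt$ that w.h.p.\ minimises $\Q$ over $\Theta$ satisfies
$\sqrt n(\hat\vt-\vt_0)\tod\N(0,V_G)$. If $\Omega$ is non--singular, $V_G$ is
smallest for $W=\Omega^{-1}$, where it equals $(1+1/R)(G'\Omega^{-1}G)^{-1}$.
\end{theorem}
\begin{proof}Given in Appendix \ref{app:main}.\end{proof}

\section{Handling sparsity}\label{sec:sparse}

Suppose that the off--diagonal entries $\sigma_{ij}$, $i<j$, of a scale matrix
are among the coordinates of $\vt$. The Sparse--MMSQ criterion is
\begin{equation}\label{eq:pen}
\Q^\star(\vt)=\Q(\vt)+n\sum_{i<j}p_{\lambda_n}(|\sigma_{ij}|),
\end{equation}
where $p_\lambda$ is the SCAD function with a fixed parameter $a>2$. The proof
uses only its two outer pieces:
\begin{equation}\label{eq:scad}
p_\lambda(t)=\lambda t\quad(0\le t\le\lambda),\qquad
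p_\lambda(t)=(a+1)\lambda^2/2\quad(t>a\lambda).
\end{equation}
Write $\vt=(\vt^1,\vt^0)$, where $\vt^0$ consists of the $\sigma_{ij}$ whose true
value is zero. Let $G_1$ consist of the columns of $G$ that correspond to
$\vt^1$. The main result contains Theorems 14 and 15 of BPS.

\begin{theorem}\label{th:oracle}
Let Assumptions \ref{as:model} and \ref{as:sim} hold, and let $\lambda_n\to0$ and
$\sqrt n\lambda_n\to\infty$. There is an estimator $\hat\vt$, w.h.p.\ a local
minimiser of $\Q^\star$, such that
\begin{enumerate}
\item[(i)] $|\hat\vt-\vt_0|=O_p(n^{-1/2})$;
\item[(ii)] w.h.p.\ $\hat\vt^0=0$ and all the other $\hat\sigma_{ij}$ are
non--zero;
\item[(iii)] $\sqrt n(\hat\vt^1-\vt_0^1)\tod\N(0,V_{G_1})$. For the efficient
weight $W=\Omega^{-1}$ this reads
\[
\sqrt n(\hat\vt^1-\vt_0^1)\tod
\N\Big(0,\Big(1+\frac1R\Big)\big(G_1'\Omega^{-1}G_1\big)^{-1}\Big).
\]
\end{enumerate}
Any minimiser of $\Q^\star$ over $B(\lambda_n^{1/2}n^{-1/4})$ has these
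properties.
\end{theorem}
\begin{proof}Given in Appendix \ref{app:main}.\end{proof}

\begin{remark}
The proof does not depend on the large factor $n$ in \eqref{eq:pen}. It is
unchanged if $n$ is replaced by $1$ both there and in Assumption
\ref{as:sim}(ii). This is the normalisation of \citet{fl}, and the smooth case of
Remark \ref{rem:bps} is still covered.
\end{remark}

\begin{remark}
For the criterion \eqref{eq:pen}, ``local'' cannot be improved to ``global''. If
some true $\sigma_{ij}$ is non--zero, the penalty at a consistent estimator is
w.h.p.\ at least $(a+1)n\lambda_n^2/2\to\infty$. A global minimiser is therefore
inconsistent as soon as $\Q=O_p(1)$ at one parameter value with a diagonal scale
matrix.
\end{remark}

\section{Examples}\label{sec:ex}

This section shows that Assumption \ref{as:sim} holds for simulators used in
practice, and explains why it takes the form it does.

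\subsection{Simulation with common random numbers}

Suppose that run $r$ produces $H(\vt,\varepsilon_i^r)$, $i=1,\dots,n$, from
independent copies $\varepsilon_i^r$ of a variable $\varepsilon$, the same copies
being used for all $\vt$. Take the $\lceil n\tau_j\rceil$th order statistic of
the projections on $u_j$ as the simulated quantile.

\begin{proposition}\label{pr:crn}
Suppose that $H(\cdot,\varepsilon)$ is Lipschitz on a fixed neighbourhood of
$\vt_0$, with a constant $L(\varepsilon)$ of finite mean. Suppose also that each
map $(x,\vt)\mapsto\PP_\vt(u_j'Y\le x)$ is continuously differentiable near
$(q_j,\vt_0)$, with $f_j>0$, and that $\Phi$ is continuously differentiable near
$q(\vt_0)$. Then $\tilde\Phi_\vt$ meets both requirements of Assumption
\ref{as:sim}.
\end{proposition}
\begin{proof}Given in Appendix \ref{app:ex}.\end{proof}

\subsection{Multivariate Elliptical Stable distribution}

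The leading example of BPS is $Y=\xi+\zeta^{1/2}\Gamma X$, with
$\vt=(\alpha,\xi,\Sigma)$. Here $\Gamma$ is the Cholesky factor of $\Sigma$,
$X\sim\N(0,I_m)$, and $\zeta$ is independent of $X$ with
$\E e^{-s\zeta}=\exp(-s^\beta)$, $\beta=\alpha/2$. By \citet{kanter}, for
$0<\beta<1$ this is the law of
\begin{equation}\label{eq:kanter}
\zeta=\frac{\sin(\beta U)}{\sin U}
\left(\frac{\sin((1-\beta)U)}{\mathcal E\,\sin U}\right)^{(1-\beta)/\beta},
\end{equation}
where $U$ is uniform on $(0,\pi)$ and $\mathcal E$ is an independent standard
exponential variable.

\begin{corollary}\label{co:esd}
Let $1<\alpha_0<2$, let $\Sigma_0$ be positive definite, and let $\Phi$ be
continuously differentiable near $q(\vt_0)$. With
$\varepsilon=(U,\mathcal E,X)$, the statistic $\tilde\Phi_\vt$ meets both
requirements of Assumption \ref{as:sim}, for any levels and directions.
\end{corollary}
\begin{proof}Given in Appendix \ref{app:ex}.\end{proof}

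\noindent These laws have infinite variance, so they fall outside the hypotheses
stated by BPS. The rank of $G$ remains, as in BPS, a condition on the chosen
statistics.

\subsection{The role of the condition on the simulation}

Derivatives of simulated quantiles need not converge to the population
derivative, as is known from \citet{hong}. For instance, simulate the second
coordinate of a standard bivariate normal vector with correlation $\sigma$ as
$\sigma X_1+\sqrt{1-\sigma^2}X_2$. Its quantiles do not depend on $\sigma$. Yet
the derivative of a simulated order statistic at $\sigma=0$ is the accompanying
value of $X_1$, which is $\N(0,1)$ for every $n$. Proposition \ref{pr:crn} covers
this simulator, while the smooth case of Remark \ref{rem:bps} does not.

On the other hand, smoothness of $\tilde\Phi_\vt$ for each fixed $n$ is not
enough for Theorem \ref{th:oracle}. Let $Y\sim\N(\vt,1)$, $\vt_0=0$, $R=1$ and
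$W_\vt=1$, and match the median, with $n$ odd. Here $\Q^\star=\Q$. Write the
observed median as $\psi_n(N_0)$, where $\psi_n$ is smooth, odd and strictly
increasing and $N_0,N_1,N_2$ are independent standard normal variables. Choose a
smooth $\phi$ equal to $\pi$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Let
the simulated median be
\[
\vt+\psi_n\big(N_1\cos\phi(n\vt)+N_2\sin\phi(n\vt)\big),
\]
and draw the simulated sample from its conditional law given the median. The
sample has the correct law for every $\vt$. On the event $N_1>|N_0|$, which has
probability $1/4$, $\Q$ is strictly decreasing for $\vt\le-1/n$ and strictly
increasing for $\vt\ge1/n$. Every local minimiser then has $|\hat\vt|\le1/n$,
which rules out the asserted normal limit.

\section{Conclusion}\label{sec:concl}

The oracle properties of the Sparse--MMSQ follow from two comparisons on one
ball. Its radius is small enough for the penalty to force the zeros, and large
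enough to contain the minimiser of the linearised problem. Since the simulated
criterion is never differentiated, the argument also applies to order statistics
simulated from the Elliptical Stable model.

\appendix
\section{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of Theorem \ref{th:q}]
Let $F_{nj}$ be the empirical distribution function of the data projected on
$u_j$, and put
\[
S_{nj}(x)=\sqrt n\,\big\{\tau_j-F_{nj}(q_j+x/\sqrt n)\big\}/f_j .
\]
Since $F_j(q_j)=\tau_j$, the central limit theorem gives
$(S_{nj}(0))_j\tod S\sim\N(0,\eta)$. For fixed $x$, the mean of
$S_{nj}(x)-S_{nj}(0)$ tends to $-x$, and its variance is at most
$|F_j(q_j+x/\sqrt n)-\tau_j|/f_j^2\to0$. Hence $S_{nj}(x)=S_{nj}(0)-x+o_p(1)$.
By the definition of a sample quantile,
\[
\{S_{nj}(x_j)<0\ \forall j\}\subset
\{\sqrt n(\hat q_j-q_j)\le x_j\ \forall j\}\subset
\{S_{nj}(x_j)\le0\ \forall j\}.
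\]
Each $S_j$ has a continuous law, so the probabilities of both outer events tend
to $\PP(S_j\le x_j\ \forall j)$. This is the first claim, and the delta method
gives the second. At $\vt_0$ the data and the $R$ runs are independent samples
from one law, which gives the rest.
\end{proof}

\begin{lemma}\label{le:proj}
Let Assumptions \ref{as:model} and \ref{as:sim}(i) hold, and let $\delta_n\to0$
and $\sqrt n\delta_n\to\infty$. If $\hat\vt$ w.h.p.\ minimises $\Q$ over
$B(\delta_n)$, then $\sqrt n(\hat\vt-\vt_0)=M_GZ_n+o_p(1)\tod\N(0,V_G)$.
\end{lemma}

\begin{proof}
Write $h=\sqrt n(\vt-\vt_0)$, $h_n=M_GZ_n$ and $|v|_W^2=v'Wv$. By \eqref{eq:Z},
$Z_n$ and $h_n$ are $O_p(1)$. Uniformly on $B(\delta_n)$, Assumption
\ref{as:sim}(i) gives $\sqrt n(\hat\Phi-\tilde\Phi_\vt)=Z_n-Gh+o_p(1+|h|)$ and
$W_\vt=W+o_p(1)$. As $G'W(Z_n-Gh_n)=0$, Pythagoras' theorem yields
\[
n\Q(\vt)=|Z_n-Gh_n|_W^2+|G(h-h_n)|_W^2+o_p(1+|h|^2).
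\]
The point $\vt_0+h_n/\sqrt n$ lies in $B(\delta_n)$ w.h.p. Comparing $\hat\vt$
with it, and writing $d=\sqrt n(\hat\vt-\vt_0)-h_n$, we get
\[
c|d|^2\le|Gd|_W^2\le o_p(1)\,(1+|d|^2),
\]
where $c>0$ is the least eigenvalue of $G'WG$. Thus $(c-o_p(1))|d|^2\le o_p(1)$,
so $d=o_p(1)$. The limit law follows from \eqref{eq:Z}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mmsq}]
By Assumption \ref{as:id}, $\hat\vt\in B(\delta)$ w.h.p.\ for each $\delta>0$.
Hence $\hat\vt\in B(\delta_n)$ w.h.p.\ if $\delta_n\to0$ slowly enough, and Lemma
\ref{le:proj} applies. Let $M_*$ be the value of $M_G$ for $W=\Omega^{-1}$. Since
$M_GG=I$, we have
\[
M_G\Omega M_G'=(G'\Omega^{-1}G)^{-1}+(M_G-M_*)\,\Omega\,(M_G-M_*)',
\]
which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Put $\delta_n=\lambda_n^{1/2}n^{-1/4}$ and $B=B(\delta_n)$, so that
$\sqrt n\delta_n\to\infty$ and $\delta_n/\lambda_n\to0$. For large $n$ we have
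$B\subset\Theta$, and throughout $B$ the entries of $\vt^0$ are at most
$\lambda_n$ in modulus, while the other $|\sigma_{ij}|$ exceed $a\lambda_n$. By
\eqref{eq:scad},
\begin{equation}\label{eq:exact}
\Q^\star(\vt)=\Q(\vt)+n\lambda_n\|\vt^0\|_1+\text{constant}\qquad\text{on }B.
\end{equation}

By \eqref{eq:Z} and Assumption \ref{as:sim}(i), the residual
$e_\vt=\hat\Phi-\tilde\Phi_\vt$ is $O_p(\delta_n)$ and $W_\vt$ is $O_p(1)$,
uniformly on $B$. Change the three factors of $\Q=e_\vt'W_\vt e_\vt$ one at a
time. Each resulting term has one increment, controlled by Assumption
\ref{as:sim}(ii), and at least one residual factor. So $\Q$ is Lipschitz on $B$
with constant $O_p(n\delta_n)=o_p(n\lambda_n)$. In particular, $\Q^\star$ w.h.p.\
attains its minimum over $B$; let $\hat\vt$ be any minimiser. If $\vt\in B$, then
$(\vt^1,0)\in B$, and uniformly on $B$
\[
\Q^\star(\vt^1,\vt^0)-\Q^\star(\vt^1,0)\ \ge\ (1-o_p(1))\,n\lambda_n\|\vt^0\|_1 .
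\]
Therefore $\hat\vt^0=0$ w.h.p.

By \eqref{eq:exact}, $\hat\vt^1$ then minimises $\Q(\cdot,0)$ over the ball of
radius $\delta_n$ about $\vt_0^1$. The submodel $\vt^0=0$ satisfies the
hypotheses of Lemma \ref{le:proj} with $G_1$ in place of $G$. This gives (iii),
hence (i), and (i) gives the second half of (ii). Finally, (i) and
$\sqrt n\delta_n\to\infty$ show that $\hat\vt$ is w.h.p.\ interior to $B$, and so
is a local minimiser of $\Q^\star$.
\end{proof}

\section{Proofs for the examples}\label{app:ex}

The first proof adapts the grid argument of \citet{bahadur}. It uses Bernstein's
inequality in the following form \citep[Section 2.8]{blm}. If $|g|\le1$ and
$\bar g$ is the mean of $n$ independent copies of $g$, then for $z>0$
\begin{equation}\label{eq:bern}
\PP\Big(|\bar g-\E g|>\sqrt{2z\,\E g^2/n}+2z/n\Big)\le2e^{-z}.
\end{equation}
The constant $C$ may change from line to line.

\begin{proof}[Proof of Proposition \ref{pr:crn}]
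Fix $j$ and $r$ and drop them from the notation. An order statistic changes by no
more than the largest change in the sample. So $\tilde q$ is Lipschitz near
$\vt_0$, with constant at most $\sum_iL(\varepsilon_i)=O_p(n)$.

For $t=(x,\vt)$ in a small closed cube $T$ centred at $t_0=(q,\vt_0)$, put
$\Delta_t=u'H(\vt,\varepsilon)-x$ and $I_t=\one\{\Delta_t\le0\}$. Let $F(t)$ and
$F_n(t)$ be the expectation and the sample mean of $I_t$. For $s,t\in T$ with
$|s-t|\le\gamma$,
\[
|I_s-I_t|\le D_{t,\gamma}:=\one\{|\Delta_t|\le(1+L)\gamma\}.
\]
By Markov's inequality and the boundedness of $\partial F/\partial x$ near $T$,
\[
\E D_{t,\gamma}\le\PP(1+L>\gamma^{-1/2})+\PP(|\Delta_t|\le\gamma^{1/2})
\le C\gamma^{1/2}.
\]
Take an $n^{-2}$--net of $T$ with $O(n^{2k+2})$ points. At each net point $t$,
apply \eqref{eq:bern} with $z=(2k+3)\log n$ to $I_t-I_{t_0}$ and to
$D_{t,n^{-2}}$. All these bounds hold together w.h.p. Those for $D_{t,n^{-2}}$
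show that $F_n-F$ changes by at most $Cn^{-1}\log n$ between any point of $T$ and
a nearest net point. With $\rho_s=n^{-1/2}+|s-t_0|$, it follows that w.h.p., for
all $s\in T$,
\[
|(F_n-F)(s)-(F_n-F)(t_0)|
\le C\rho_s^{1/4}\sqrt{\frac{\log n}{n}}+C\,\frac{\log n}{n}
\le C\rho_s\,n^{-1/8}\sqrt{\log n}.
\]
Let $\dot F=\partial F(t_0)/\partial\vt'$. Uniformly on shrinking neighbourhoods
of $t_0$, we obtain
\[
F_n(x,\vt)=F_n(t_0)+f\,(x-q)+\dot F(\vt-\vt_0)+o_p(\rho_{(x,\vt)}).
\]

Let $\ell(\vt)$ be the value of $x$ at which the affine part equals $\tau$, and
put $\rho=n^{-1/2}+|\vt-\vt_0|$. As $F_n(t_0)=\tau+O_p(n^{-1/2})$, we have
$\ell(\vt)-q=O_p(\rho)$. So for each $\kappa>0$, locally,
\[
F_n(\ell(\vt)\pm\kappa\rho,\vt)=\tau\pm f\kappa\rho+o_p(\rho).
\]
Monotonicity in $x$ gives $\tilde q(\vt)=\ell(\vt)+o_p(\rho)$ locally, and
therefore
\[
\tilde q(\vt)-\tilde q(\vt_0)=-f^{-1}\dot F(\vt-\vt_0)+o_p(\rho).
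\]
By the implicit function theorem, $-f^{-1}\dot F$ is the derivative of $q(\vt)$
at $\vt_0$. Locally $\tilde q(\vt)=q+o_p(1)$, and $\Phi$ is continuously
differentiable near the true quantiles. Hence the expansion and the Lipschitz
bound pass to each $\Phi(\tilde q^{\,r}(\vt))$, and to their average.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:esd}]
Restrict $\alpha$ to a neighbourhood $[\alpha_1,\alpha_2]\subset(1,2)$ of
$\alpha_0$. For $c\in\{\beta,1-\beta\}$, the ratio $\sin(cU)/\sin U$ lies between
two positive constant multiples of $(\pi-U)^{-1}$, and its logarithmic derivative
in $c$, namely $U\cot(cU)$, is bounded. So \eqref{eq:kanter} gives
\[
\zeta^{1/2}+\Big|\frac{\partial\zeta^{1/2}}{\partial\alpha}\Big|
\le C(\pi-U)^{-1/\alpha_1}\big(1+\mathcal E^{-1/2}\big)
\big(1+|\log(\pi-U)|+|\log\mathcal E|\big)=:K.
\]
The variable $K$ is integrable because $\alpha_1>1$. The Cholesky factor is
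smooth near $\Sigma_0$, so we may take $L=C(1+K|X|)$, which has finite mean.

Conditioning on $\zeta$ shows that $u'(Y-\xi)/\sqrt{u'\Sigma u/2}$ has
characteristic function $\exp(-|t|^\alpha)$. Its distribution function is
\[
x\mapsto\frac12+\frac1\pi\int_0^\infty\frac{\sin(tx)}{t}\,e^{-t^\alpha}\,dt,
\]
which is continuously differentiable in $(x,\alpha)$ by dominated convergence.
Its density is positive, being a mixture of normal densities. Proposition
\ref{pr:crn} now applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrews(1999)]{andrews}
Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary.
\emph{Econometrica}, 67(6):1341--1383.

\bibitem[Bahadur(1966)]{bahadur}
Bahadur, R. R. (1966). A note on quantiles in large samples.
\emph{Ann. Math. Statist.}, 37(3):577--580.

\bibitem[Bernardi et~al.(2017)]{bps}
Bernardi, M., Petrella, L., and Stolfi, P. (2017). The sparse multivariate method
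of simulated quantiles. arXiv:1710.03453.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration
Inequalities}. Oxford University Press.

\bibitem[Clarke(1983)]{clarke}
Clarke, F. H. (1983). \emph{Optimization and Nonsmooth Analysis}. Wiley.

\bibitem[Dominicy and Veredas(2013)]{dv}
Dominicy, Y. and Veredas, D. (2013). The method of simulated quantiles.
\emph{J. Econometrics}, 172(2):235--247.

\bibitem[Fan and Li(2001)]{fl}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood
and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 96(456):1348--1360.

\bibitem[Fan et~al.(2014)]{fxz}
Fan, J., Xue, L., and Zou, H. (2014). Strong oracle optimality of folded concave
penalized estimation. \emph{Ann. Statist.}, 42(3):819--849.

\bibitem[Hong(2009)]{hong}
Hong, L. J. (2009). Estimating quantile sensitivities. \emph{Oper. Res.},
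57(1):118--130.

\bibitem[Kanter(1975)]{kanter}
Kanter, M. (1975). Stable densities under change of scale and total variation
inequalities. \emph{Ann. Probab.}, 3(4):697--707.

\bibitem[Kim et~al.(2008)]{kco}
Kim, Y., Choi, H., and Oh, H.-S. (2008). Smoothly clipped absolute deviation on
high dimensions. \emph{J. Amer. Statist. Assoc.}, 103(484):1665--1673.

\bibitem[Kinoshita and Yoshida(2019)]{ky}
Kinoshita, Y. and Yoshida, N. (2019). Penalized quasi likelihood estimation for
variable selection. arXiv:1910.12871.

\bibitem[Kong and Mizera(2012)]{km}
Kong, L. and Mizera, I. (2012). Quantile tomography: using quantiles with
multivariate data. \emph{Statist. Sinica}, 22(4):1589--1610.

\bibitem[Pakes and Pollard(1989)]{pp}
Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization
estimators. \emph{Econometrica}, 57(5):1027--1057.

\bibitem[Serfling(1980)]{serfling}
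Serfling, R. J. (1980). \emph{Approximation Theorems of Mathematical Statistics}.
Wiley.

\bibitem[Stolfi et~al.(2018)]{sbp}
Stolfi, P., Bernardi, M., and Petrella, L. (2018). The sparse method of simulated
quantiles: an application to portfolio optimization. \emph{Statist. Neerlandica},
doi:10.1111/stan.12141.

\end{thebibliography}
\end{document}
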